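# Tight Bounds under SETH for Least-Squares 2-Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of splitting $n$ points in $\mathbb R^d$ into two clusters with the smallest sum of squared errors (2-means), for a fixed $d\ge2$. Enumerating the linearly separable partitions solves it in $O(n^d)$ time. We prove that, under the Strong Exponential Time Hypothesis (SETH), no algorithm runs in $O(n^{d-\delta})$ time for any $\delta>0$. This holds for distinct, unweighted points with $O(\log n)$-bit integer coordinates. In particular, under SETH the classical quadratic algorithm in the plane has the optimal exponent.

We also give a deterministic algorithm that finds a $(1+\varepsilon)$-approximate 2-clustering in $O(n+\varepsilon^{-d/2})$ time, up to logarithmic factors, and we show that the exponent $d/2$ is optimal under SETH. For the all-pairs sum of squared errors we prove the same conditional lower bound for exact 2-clustering, which leaves a gap to the known $O(n^{d+1})$ algorithm.

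## 1 Introduction

An optimum least-squares clustering is induced by a Voronoi diagram, so it can be found by trying every Voronoi partition. Most of these partitions are poor, and it is natural to expect that a good algorithm could skip nearly all of them. We show that, for two clusters, any polynomial saving would refute SETH.

**Definition of the problem:** For a finite set $S\subset\mathbb R^d$ with centroid $\bar x(S)$, let
$$\mathrm{Var}^\alpha(S)=|S|^{\alpha-1}\sum_{x\in S}\|x-\bar x(S)\|^2 .$$
The variance-based $k$-clustering problem asks for a partition of $n$ points into nonempty sets $S_1,\dots,S_k$ that minimizes $\sum_j\mathrm{Var}^\alpha(S_j)$. The criterion $\mathrm{Var}^1$ is the sum of squared errors, or $k$-means cost. The criterion $\mathrm{Var}^2$ is the sum of squared distances over all pairs in a cluster.

**Previous results on algorithms:** Inaba, Katoh and Imai [13] solved both problems in $n^{O(dk)}$ time by enumerating ordinary and weighted Voronoi partitions. For $k=2$, the known times are $O(n^d)$ for $\mathrm{Var}^1$ and $O(n^{d+1})$ for $\mathrm{Var}^2$. They are obtained by traversing a hyperplane arrangement while updating the cluster sums [9, 11, 13].

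The case $k=2$ is the basic step of top-down color quantization. For this reason [13] also gave a sampling algorithm that approximates a balanced optimum in about $O(n\varepsilon^{-d})$ time, and a subquadratic approximation algorithm in the plane. Matoušek [15] later gave a deterministic $O(n\log n)$-time scheme whose dependence on $1/\varepsilon$ is polynomial.

**Previous results on lower bounds:** For each $k\ge2$, $k$-means is W[1]-hard with parameter $d$, and for each $d\ge3$ it is W[1]-hard with parameter $k$ [19]. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [6] and Karthik and Minzer [14] proved conditional lower bounds for exact and approximate $k$-means. The variant with prescribed candidate centers was treated in [7].

These results describe how the running time must grow with the parameters. To our knowledge, none of them determines the exponent of $n$ for a particular pair $k,d\ge2$, or excludes a near-linear exact algorithm for two clusters in the plane.

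**Our results:** SETH [12] states that for each $\delta>0$ there is a $q$ such that $q$-SAT with $\nu$ variables cannot be solved in $O(2^{(1-\delta)\nu})$ time. For every fixed $d\ge2$ we prove the following.

1. Under SETH, exact 2-clustering cannot be solved in $O(n^{d-\delta})$ time, either for $\mathrm{Var}^1$ (Theorem 2) or for $\mathrm{Var}^2$ (Theorem 3). The first bound is tight.
2. For $\mathrm{Var}^1$, a $(1+\varepsilon)$-approximate 2-clustering can be found in $O\big((n+\varepsilon^{-d/2}\log^{d+1}(2/\varepsilon))\log n\big)$ time, with no assumption of balance (Theorem 4).
3. Under SETH, the optimal exponent of $n$ for this approximation problem with $\varepsilon=n^{-c}$ is $\min\{d,\max\{1,cd/2\}\}$, for every $c>0$ (Theorem 5).

The lower bounds are for the word RAM and distinct integer points with $O(\log n)$-bit coordinates. The reductions are deterministic, so the randomized form of SETH gives the same bounds for randomized algorithms.

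**Methods and their sources:** We encode a truth assignment in the $d$ coefficients of a separating hyperplane. The Chinese remainder theorem allows a clause to be evaluated from the height of that hyperplane on a single vertical line. Encoding assignments by residues goes back to Stockmeyer and Meyer [17], and Chinese remaindering appears in the geometric lower bounds of Williams [18] and Chen [5].

The main difficulty is to make about $n^d$ hyperplanes equally good, up to a relative error of $O(n^{-2})$, using only $n$ unweighted points. This amounts to approximating a ball in $\mathbb R^{d+1}$ by a sum of $n$ segments. That accuracy is impossible on the whole sphere [3], but we can reach it on a small patch, using the classical decomposition of polynomials into ridge functions [16].

The approximation algorithm uses a multiscale summation in the style of fast discrete Radon transforms [4, 10]. We make its rounding unbiased, so that an error of order $\sqrt\varepsilon$ in position causes an error of only order $\varepsilon$ in cost.

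## 2 A unified approach to lower bounds by columns of points

Fix integers $d\ge2$ and $q,g\ge1$. In this section, implied constants depend only on these three numbers.

Consider a formula with $\nu$ variables and $m$ distinct clauses, each with at most $q$ literals. Let $v$ be the minimum number of clauses violated by an assignment. After adding $O(1)$ variables we may assume $\nu=dg\beta$ for an integer $\beta$. Put
$$N=2^{(\beta+1)g},\qquad B=d\,2^{(\beta+1)q},\qquad \theta=B^{-3}.$$
We assume that $\nu$ is large. Since $m=O(\nu^q)$, we then have $B\ge16(m+d)$. Note that $N^d=O(2^\nu)$, and that $B$ is a small power of $N$ when $g$ is much larger than $q$.

We first turn the formula into a sum of functions, each depending on one linear form with small coefficients.

**Lemma 1** *One can construct $m+d$ tests. Test $t$ consists of a nonzero vector $c_t\in\mathbb Z_{\ge0}^d$ with coordinate sum $\rho_t\le B$, and a function $e_t:\mathbb Z\to\{0,\theta\}$ with a period $m_t\le B$. The functions*
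$$D_t(y)=\min_{j\in\mathbb Z}\Big\{\frac{(\langle c_t,y\rangle-j)^2}{\rho_t}+e_t(j)\Big\}$$
*satisfy $\sum_tD_t(y)\ge\theta v$ for all $y\in\mathbb R^d$. Equality holds at a point $I^*\in\{0,\dots,N\}^d$, where each minimum is attained only at $j=\langle c_t,I^*\rangle$.*

**Proof:** Divide the variables into groups of size $\beta$, indexed by pairs $(r,s)$ with $1\le r\le d$ and $1\le s\le g$. Give the groups distinct primes $\pi_{rs}\in[2^\beta,2^{\beta+1}]$. A vector $I\in\mathbb Z^d$ encodes the assignment in which group $(r,s)$ receives the lowest $\beta$ bits of $I_r\bmod\pi_{rs}$. By the Chinese remainder theorem, every assignment is encoded by a vector in $\{0,\dots,N\}^d$.

A clause $t$ involves at most $q$ groups. Let $m_t$ be the product of their primes. Let the coordinate $c_{t,r}$ be the product of those among these primes whose first index is *not* $r$. Then $m_t,\rho_t\le B$. For each group $(r,s)$ involved in the clause,
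$$\langle c_t,I\rangle\equiv c_{t,r}I_r\pmod{\pi_{rs}},$$
and $c_{t,r}$ is invertible modulo $\pi_{rs}$. Hence $\langle c_t,I\rangle\bmod m_t$ determines every variable of the clause. Set $e_t(j)=\theta$ if the values determined by $j$ violate the clause, and $e_t(j)=0$ otherwise. The remaining $d$ tests are the coordinate unit vectors, with $e_t=0$ and $m_t=1$.

If a coordinate of $y$ is at distance at least $1/(4B)$ from $\mathbb Z$, its unit test contributes at least $1/(16B^2)\ge\theta m$. Otherwise, let $I$ be the integer vector nearest to $y$. Then $|\langle c_t,y-I\rangle|\le1/4$, so every $j\ne\langle c_t,I\rangle$ gives a value of at least $9/(16B)>\theta$. Therefore $D_t(y)\ge e_t(\langle c_t,I\rangle)$, with equality if $y=I$. Sum over $t$, and let $I^*$ encode an optimal assignment. $\square$

Next we realize each test by a *column*, that is, a set of points on one vertical line.

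**Lemma 2** *Let $\rho>0$, let $L$ be a positive integer, and let $e:\mathbb Z\to[0,1/(2\rho)]$ satisfy $e(-L)=e(L)$. Define the heights*
$$z_j=\frac{j+1/2}{\rho}+\frac{e(j+1)-e(j)}2\qquad(-L\le j<L).$$
*They sum to zero, and for every real $s$,*
$$\sum_j|s-z_j|=\frac{L^2}{\rho}+e(L)+\rho s^2-\min_{|j|\le L}\Big\{\frac{(\rho s-j)^2}{\rho}+e(j)\Big\}.$$
*Moreover, with $\mathrm{sign}(0)=1$, the sum $\sum_j\mathrm{sign}(s-z_j)$ is twice an index attaining the minimum.*

**Proof:** The sum of the heights telescopes to zero, and the heights are strictly increasing. Up to a constant, the right side is the maximum of the lines $2js-j^2/\rho-e(j)$. Lines $j$ and $j+1$ meet at $z_j$. Thus both sides have slope $2j$ between $z_{j-1}$ and $z_j$, both have slope $-2L$ to the left of all heights, and both equal $2Ls$ for large $s$. $\square$

Let $Z_t$ be the set of heights obtained from $\rho_t$, $e_t$ and $L=m_tBN$, and put $\lambda_t=c_t/\rho_t$. The sets $Z_t$ have at most $B^3N$ elements in total, each of absolute value $O(B^2N)$. For explicit constants $C_t=O(B^4N^2)$, Lemma 2 gives
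$$\sum_{z\in Z_t}|\langle\lambda_t,y\rangle-z|\ \le\ C_t+\rho_t\langle\lambda_t,y\rangle^2-D_t(y),\qquad\text{with equality at }y=I^*. \tag{1}$$

We now relate such sums of absolute values to $\mathrm{Var}^1$. Suppose that $\sum_ix_i=0$, and let $V=\sum_i\|x_i\|^2$. Describe a 2-clustering by signs $\sigma_i=\pm1$, and put $X=\sum_i\sigma_ix_i$ and $M=\sum_i\sigma_i$. Its centroids are $X/(n+M)$ and $-X/(n-M)$. Its cost is $V-G(\sigma)$, where
$$G(\sigma)=\frac{n\|X\|^2}{n^2-M^2}$$
is called its *gain*. A constant sign vector is given gain $0$. Let $G^*$ be the largest gain. For $a\in\mathbb R^d$ and $b\in\mathbb R$, define
$$h(a,b)=\sum_i|\langle a,x_i\rangle+b|=\max_\sigma\,(\langle a,X\rangle+bM).$$

**Lemma 3** *Every sign vector satisfies*
$$(\langle a,X\rangle+bM)^2/n\le G(\sigma)\|a\|^2+nb^2 .$$
*Consequently $h(a,b)^2/n\le G^*\|a\|^2+nb^2$. If $G^*>0$, equality holds when $\langle a,x\rangle+b=0$ is the perpendicular bisector of the centroids of an optimum 2-clustering.*

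**Proof:** The case $X=0$ is immediate. Otherwise the first inequality is the Cauchy–Schwarz inequality, since $\|X\|^2/G(\sigma)+M^2/n=n$. It is an equality when $(a,b)$ is proportional to $(X/G(\sigma),M/n)$. That hyperplane is perpendicular to $X$ and contains the midpoint $-MX/(n^2-M^2)$ of the two centroids. $\square$

In particular, $G^*\le n$ if and only if $h\le n$ on the unit sphere of $\mathbb R^{d+1}$. We shall make $h$ almost equal to $n$ on a small patch of this sphere, so that the tests decide whether it exceeds $n$. For this we need columns that imitate a prescribed convex function.

**Lemma 4** *Let $F$ be an even polynomial with $F(0)=0$. Suppose that on an interval $[-r_0,r_0]$ of constant length, $F''$ lies between two positive constants and $F'''=O(1)$. For $n\ge B$, there is a symmetric set $Z\subset[-1/B,1/B]\setminus\{0\}$ of $O(n/B)$ heights such that*
$$E(s)=\sum_{z\in Z}(|s-z|-|z|)-nF(s)$$
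*satisfies $|E(s)|=O(1/n)$ for $|s|\le1/B$, and $E(s)\le O(1/n)$ for $|s|\le r_0$.*

**Proof:** Take $\pm z$ for each $z\in(0,1/B]$ at which $nF'(z)$ is an odd integer. The function $E$ is even and $E(0)=0$. For almost all $s\in[0,1/B]$ we have $E'(s)=\psi(nF'(s))$, where $\psi(x)$ is the even integer nearest to $x$, minus $x$. The function $\psi$ is periodic with mean zero, so its primitive $\Psi$ with $\Psi(0)=0$ is bounded. Integration by parts gives
$$E(s)=\frac{\Psi(nF'(s))}{nF''(s)}+\int_0^s\frac{\Psi(nF'(x))\,F'''(x)}{nF''(x)^2}\,dx=O(1/n).$$
For $1/B<s\le r_0$ we have $E'(s)\le1-cn(s-1/B)$ with a constant $c>0$. So $E$ increases by at most $O(1/n)$ beyond $1/B$. $\square$

**Theorem 1** *Let $n=B^7N$. Given the formula and an integer $v_0\in[0,m]$, one can compute in $n\log^{O(1)}n$ time a number $\tau=O(n)$ and $n$ distinct points of $n^{-5}\mathbb Z^d$, each of norm $O(1)$, with the following properties for $\mathrm{Var}^1$.*

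*(1) If $v\le v_0$, some 2-clustering has cost at most $\tau-B/(5n)$, and both of its clusters have $n/2-O(n/B)$ or more points.*

*(2) If $v>v_0$, every 2-clustering has cost at least $\tau$.*

**Proof:** We first allow real coordinates and repeated points. Write a point as $(p,z)\in\mathbb R^{d-1}\times\mathbb R$. A vector $u\in\mathbb R^d$ describes the hyperplane whose height above $p$ is $\ell_p(u)=\langle(p,1),u\rangle$. We shall control the sum of vertical distances
$$H(u)=\sum_{(p,z)}|\ell_p(u)-z|=h\big((u_1,\dots,u_{d-1},-1),\,u_d\big).$$
The point set has three parts.

*Test columns.* Let $\gamma=B^4/n=1/(B^3N)$. Let $p_t$ consist of the first $d-1$ coordinates of $\lambda_t$. Include the points $(p_t,\gamma z)$ for all $t$ and all $z\in Z_t$.

Define a linear bijection $u\mapsto y$ by $y_r=(u_r+u_d)/\gamma$ for $r<d$, and $y_d=u_d/\gamma$. The coordinates of $\lambda_t$ sum to one, so $\ell_{p_t}(u)=\gamma\langle\lambda_t,y\rangle$. Let $u^*$ correspond to $I^*$. Then $\|u^*\|=O(B^{-3})$.

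Since $\gamma\theta=B/n$, inequality (1) and Lemma 1 show that these columns contribute at most
$$\gamma\sum_tC_t+nQ(u)-vB/n,\qquad\text{where}\quad Q(u)=B^{-4}\sum_t\rho_t\,\ell_{p_t}(u)^2,$$
to $H(u)$, with equality at $u^*$. The coefficients of $Q$ are $O(B^{-2})$.

*Shaping columns.* Put $R=2g+2$. Let $T(u)$ be the Taylor polynomial of $\sqrt{1+x}$ of degree $R$, evaluated at $x=\|u\|^2$. Since $R$ is even, the remainder is nonnegative, so $T(u)\le\sqrt{1+\|u\|^2}$. Since $n\le B^{g+7}$, the remainder at $u^*$ is $O(B^{-6(R+1)})=O(n^{-2})$.

Let $\Pi=\{-R,\dots,R\}^{d-1}$. We use two facts about this grid.

- For $j\le2R$, the powers $\ell_p^{\,j}$ with $p\in\Pi$ span the homogeneous polynomials of degree $j$ in $u$. Indeed, a nonzero linear functional on that space, applied to $\ell_p^{\,j}$, gives a nonzero polynomial in $p$ of degree at most $2R$. Such a polynomial cannot vanish on $\Pi$.
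- There are constants $\omega_p>0$ with $\sum_p\omega_p\ell_p(u)^2=\|u\|^2$. To obtain them, take the product of $d-1$ copies of a symmetric distribution on $\{-R,\dots,R\}$ with full support and variance one.

We can therefore write
$$T(u)-1-Q(u)=\sum_{p\in\Pi}F_p(\ell_p(u)),$$
where $F_p(s)$ equals $(\omega_p/2+O(B^{-2}))s^2$ plus fixed even terms of higher degree. Each $F_p$ satisfies the hypothesis of Lemma 4 for a small constant $r_0$. Place the resulting column above $p$.

*Anchors.* The number $n_0$ of column points is even and is $O(n/B)$. Their heights sum to zero. Place $(n-n_0)/2$ points at each of $(p_0,\zeta)$ and $(p_0,-\zeta)$. Choose $p_0$ so that the whole set has centroid zero. Then $\|p_0\|=O(1/B)$.

Let $C$ be $\gamma\sum_tC_t$ plus the sum of $|z|$ over all shaping points, so that $C=O(n/B^2)$. Choose $\zeta$ by
$$(n-n_0)\zeta+C=n+(v_0+\tfrac12)B/n .$$
Then $\zeta=1+O(1/B)$.

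*The value of $H$.* Choose a constant $r_1>0$ so that $\|u\|\le r_1$ implies $|\ell_p(u)|\le r_0$ for $p\in\Pi$, and also $|\ell_{p_0}(u)|<\zeta$. For such $u$, the anchors contribute exactly $(n-n_0)\zeta$. Adding the three parts gives
$$H(u)\le n\sqrt{1+\|u\|^2}+(v_0+\tfrac12-v)\frac Bn+O\Big(\frac1n\Big)\qquad(\|u\|\le r_1). \tag{2}$$
At $u^*$, the two sides of (2) differ by $O(1/n)$.

*The case $v\le v_0$.* Here $H(u^*)\ge n\sqrt{1+\|u^*\|^2}+B/(3n)$. Hence
$$H(u^*)^2/n\ge n(1+\|u^*\|^2)+2B/(3n).$$
By Lemma 3, the partition made by this hyperplane has gain at least $n+B/(2n)$. It separates the two groups of anchors, which gives the claim about cluster sizes.

*The case $v>v_0$.* We show that $h(a,b)\le n$ for every unit vector $(a,b)$. There are three possibilities.

- If $\|(a_1,\dots,a_{d-1},b)\|\le r_1|a_d|$, the bound follows from (2) by homogeneity.
- If $\|a\|\le r_2|b|$ for a small constant $r_2$, all numbers $\langle a,x_i\rangle+b$ have the same sign, because the points have norm $O(1)$. As the centroid is zero, $h(a,b)=n|b|$.
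- Otherwise $\max\{|a_d|,|b|\}\le1-c$ for a constant $c>0$. The anchors contribute $n\max\{|a_d|,|b|\}+O(n/B)$ and the columns contribute $O(n/B)$. The total is less than $n$.

Thus $G^*\le n$ by Lemma 3.

*Rounding.* Let $\tau=V-n-B/(4n)$. Move every point by at most $n^{-4}$ to its own point of $n^{-5}\mathbb Z^d$. The cost of each clustering changes by $O(n^{-3})$, so both claims follow. All numbers, including $\tau$, need only be computed to $O(\log n)$ bits. The heights in Lemma 4 are found by bisection. $\square$

**Theorem 2** *Fix $d\ge2$, $k\ge2$ and $0<\delta\le1/2$. Suppose that $k$-clustering for $\mathrm{Var}^1$ can be solved in $O(n^{d-\delta})$ time for $n$ distinct points of $\mathbb Z^d$ with $O(\log n)$-bit coordinates. Then, for every $q$, Max-$q$-SAT can be solved in $2^{(1-\delta/(2d))\nu}\nu^{O(q)}$ time. In particular, SETH is false.*

**Proof:** Choose $g\ge14qd/\delta$. For each $v_0$, construct the points of Theorem 1. If $k>2$, add $k-2$ points at distance at least $n$ from each other and from the rest. They must be singleton clusters in any solution of cost $O(n)$. Scale by $n^5$ to obtain integers. An optimum clustering now decides whether $v\le v_0$.

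Since $n^d=O(2^{(1+7q/g)\nu})$, each of the $m+1$ calls takes time
$$O\big(2^{(1-\delta/d)(1+\delta/(2d))\nu}\big)=O\big(2^{(1-\delta/(2d))\nu}\big).$$
This also covers the construction time. $\square$

By part (1) of Theorem 1, the bound for $k=2$ remains valid if each cluster must contain a prescribed constant fraction, less than $1/2$, of the points. This is the balanced problem considered in [13].

The same instances apply to binary maximization of a positive semidefinite form of fixed rank $r$. Enumerating the vertices of a zonotope solves that problem in $O(n^{r-1})$ time [1].

**Corollary 1** *Under SETH, for each $r\ge3$ and $\delta>0$, the value $\max_{\sigma\in\{\pm1\}^n}\|\sum_i\sigma_iw_i\|^2$ cannot be computed in $O(n^{r-1-\delta})$ time for vectors $w_i\in\mathbb Z^r$ with $O(\log n)$-bit entries.*

**Proof:** Take $d=r-1$ and $w_i=(x_i,1)$. The value is the square of the maximum of $h$ on the unit sphere. Before rounding, it is at least $n^2+B/2$ if $v\le v_0$, and at most $n^2$ otherwise. Rounding changes it by $O(n^{-2})$. Scale to integers and argue as in Theorem 2. $\square$

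We now use the same test columns for the all-pairs criterion.

**Theorem 3** *Under SETH, for each $d\ge2$ and $\delta>0$, 2-clustering for $\mathrm{Var}^2$ cannot be solved in $O(n^{d-\delta})$ time for $n$ distinct points of $\mathbb Z^d$ with $O(\log n)$-bit coordinates.*

**Proof:** Define $X$ and $M$ as before, and let $W=\sum_i\sigma_i\|x_i\|^2$. The points need not have centroid zero. The cost is
$$\frac14\sum_{i,l}(1+\sigma_i\sigma_l)\|x_i-x_l\|^2=\text{constant}-\frac12f(\sigma),\qquad f(\sigma)=\|X\|^2-MW .$$

*Obtaining a linear term.* Let $\mu$ pairs $(p_i,z_i)\in\mathbb R^{d-1}\times\mathbb R$ be given, of size polynomial in $\mu$. Take the points $(p_i,-z_i/(2\mu\zeta))$, together with $\mu$ anchors at each of $(0,\zeta)$ and $(0,-\zeta)$. Let $A_+$ and $A_-$ be the sign sums of the two groups of anchors, and let $M'$ be the sign sum of the other points. For $\zeta\ge1$,
$$f=\zeta^2\big(-4A_+A_--M'(A_++A_-)\big)+O(\mu^{O(1)}),$$
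with an error bound independent of $\zeta$.

The coefficient of $\zeta^2$ is an integer and is affine in each of $A_+$ and $A_-$. It equals $4\mu^2$ at the corners $\pm(\mu,-\mu)$ of $[-\mu,\mu]^2$, and is negative at the other two corners. It is therefore maximized only at $\pm(\mu,-\mu)$.

Take $\zeta$ to be a large power of $\mu$. Up to a global change of sign, an optimum then has $(A_+,A_-)=(\mu,-\mu)$. For such signs, $f=4\mu^2\zeta^2+\Phi+o(1)$, where
$$\Phi(\sigma)=\Big\|\sum\sigma_ip_i\Big\|^2-\Big(\sum\sigma_i\Big)\Big(\sum\sigma_i\|p_i\|^2\Big)-2\sum\sigma_iz_i$$
and the sums run over the $\mu$ pairs. It suffices to encode satisfiability in $\max\Phi$ with an additive gap of at least one.

Put $a_i=(p_i,(1-\|p_i\|^2)/2)\in\mathbb R^d$, so that $\|a_i\|=(1+\|p_i\|^2)/2$. For any unit vector $\omega$ with $\omega_d\neq-1$, the choice $p_i=(\omega_1,\dots,\omega_{d-1})/(1+\omega_d)$ gives $a_i=\omega/(1+\omega_d)$. We call $\omega$ the direction of the pair. For every $Y\in\mathbb R^d$, expansion gives
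$$\Phi=2\sum\sigma_i(\langle a_i,Y\rangle-z_i)-\|Y\|^2+\Big\|\sum\sigma_ia_i-Y\Big\|^2-\Big(\sum\sigma_i\|a_i\|\Big)^2. \tag{3}$$

*The columns.* Give test $t$ the direction $\lambda_t/\|\lambda_t\|$. Its vector is then $a_t=\kappa_t\lambda_t$ with $1/2\le\kappa_t\le\sqrt d$. Give it the heights $\kappa_tB^4z$ for $z\in Z_t$. By (1), the sum of $|\langle a_t,Y\rangle-z_i|$ over this column is at most
$$\kappa_tB^4C_t+\tilde\rho_t\langle a_t,Y\rangle^2-\kappa_tB^4D_t(Y/B^4),\qquad\text{where}\quad\tilde\rho_t=\frac{\rho_t}{\kappa_tB^4}.$$
Equality holds at $Y^*=B^4I^*$. Note that $\sum_t\tilde\rho_t=O(B^{-2})$.

Let $\Omega$ be the set of signed permutations of $(3/5,4/5,0,\dots,0)$. For each $\omega\in\Omega$, add a column with direction $\omega$. Its heights come from Lemma 2 with $e=0$, $L=B^5N$ and a density $\tilde\rho_\omega$. Choose these densities so that, summing over all columns,
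$$\sum\tilde\rho\,aa^{\mathsf T}=\tfrac12\mathrm{Id},\qquad\sum\tilde\rho\,\|a\|\,a=0. \tag{4}$$

Such a choice exists with every $\tilde\rho_\omega$ between two positive constants. Without the tests, symmetry gives a solution in which all numbers $\tilde\rho_\omega\|a_\omega\|^2$ are equal. Moreover, the pairs $(\omega\omega^{\mathsf T},\omega)$ span all pairs consisting of a symmetric matrix and a vector. To see this, suppose that $\omega^{\mathsf T}A\omega+\langle c,\omega\rangle$ vanishes on $\Omega$. Sign changes show that $c=0$ and that $A$ is diagonal. The equations $9A_{rr}+16A_{ss}=0$ for all $r\ne s$ then give $A=0$. So the tests can be compensated by changing the densities by $O(B^{-2})$.

Let $C$ be the sum of the constant terms of all columns. By the first equation in (4),
$$2\sum|\langle a_i,Y\rangle-z_i|-\|Y\|^2\le2C-B^4\sum_tD_t(Y/B^4). \tag{5}$$

*The gap.* Suppose that the formula is unsatisfiable. For any signs, take $Y=\sum\sigma_ia_i$ in (3). Then (5) and Lemma 1 give $\Phi\le2C-B$.

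Suppose that it is satisfiable. At $Y^*$, all $D_t$ vanish and each of the $O(1)$ added columns loses only $O(1)$. So the left side of (5) is $2C-O(1)$. Take $\sigma_i=\mathrm{sign}(\langle a_i,Y^*\rangle-z_i)$. By Lemma 2, the sign sum of a column is $2\tilde\rho\langle a,Y^*\rangle$. This is exact for a test column and correct up to $1$ for an added column. The second equation in (4) now gives $\sum\sigma_i\|a_i\|=O(1)$, and (3) gives $\Phi\ge2C-O(1)$.

There are $O(B^5N)$ points, with polynomially bounded coordinates. Moving them to distinct points of a sufficiently fine polynomial grid changes every cost by $o(1)$. Scale to integers, and choose $g$ as in Theorem 2. $\square$

## 3 An approximation algorithm for the sum of squared errors

The instances of Theorem 1 have a relative gap larger than $n^{-2}$. This suggests that a $(1+\varepsilon)$-approximation needs about $\varepsilon^{-d/2}$ time. We now match that bound.

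In this section, constants depend only on $d$ unless the reduction is involved. We count arithmetic operations, including rounding and the solution of one $d\times d$ eigenvalue problem. For integer points with $O(\log n)$-bit coordinates, a nonzero cost is at least $1/2$, and $O(\log(n/\varepsilon))$ bits of precision suffice.

Translate the points so that their centroid is zero, and let $\mathrm{OPT}=V-G^*$. We may assume that the points are not all equal. For $w=(a,b)\in\mathbb R^{d+1}$, define
$$|w|_*^2=G^*\|a\|^2+nb^2,\qquad\Delta(w)=\sqrt{|w|_*^2-h(w)^2/n}.$$
These quantities appear only in the analysis. By Lemma 3, $\Delta$ vanishes on the multiples of an optimal bisector $w^*$. Also, the partition made by a hyperplane $w$ has cost at most
$$\mathrm{OPT}+\Delta(w)^2/\|a\|^2. \tag{6}$$
If one side is empty, any 2-clustering satisfies this bound.

**Lemma 5** *For all $w$ and $w'$, $\ |\Delta(w)-\Delta(w')|\le|w-w'|_*$.*

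**Proof:** For each sign vector, the quadratic form $|w|_*^2-(\langle a,X\rangle+bM)^2/n$ is nonnegative by Lemma 3. Its square root is therefore a seminorm bounded by $|\cdot|_*$. The function $\Delta$ is the minimum of these seminorms. $\square$

We first locate the optimal bisector roughly.

**Lemma 6** *In $O(n\log n)$ time one can either find a 2-clustering of cost zero, or list $O(\log n)$ boxes of dimension $d$ in $\mathbb R^{d+1}$ with the following properties. Each box has $|\cdot|_*$-diameter $O(\sqrt{\mathrm{OPT}})$, and one of them contains a multiple of $w^*$ with $3/4\le\|a\|\le2\sqrt d$.*

**Proof:** Let the optimal clusters have sizes $n_1\le n_2$ and centroids $c_1,c_2$. Put $f=\sqrt{n_1n_2/n}\,(c_1-c_2)$, so that $G^*=\|f\|^2$.

For a unit vector $e$, sort the points along $e$ and try all $n-1$ splits. Among subsets of a given size, a prefix or a suffix maximizes the absolute value of the sum of projections. So the best split has gain at least $\langle e,f\rangle^2$. Applying this to the coordinate axes gives a gain $G_0\in[G^*/d,G^*]$.

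Applying it to a principal direction $e$ of the points gives a clustering of cost $U\le2\,\mathrm{OPT}$, by an argument as in [8]. Indeed, $\sum_ix_ix_i^{\mathsf T}-ff^{\mathsf T}$ is positive semidefinite with trace $\mathrm{OPT}$. Hence the sum of squared components of the points orthogonal to $e$ is at least $\|f\|^2-\langle e,f\rangle^2$. By the choice of $e$, it is at most the corresponding sum for the direction of $f$, which is at most $\mathrm{OPT}$. If $U=0$, we stop.

Normalize $w^*=(a^*,b^*)$ by $\|a^*\|=1$, and let $D=\|c_1-c_2\|$. Since the centroid is zero,
$$\|c_1\|,\|c_2\|\le D,\qquad D^2/4=(b^*)^2+G^*/n,\qquad D^2\le2G^*. \tag{7}$$
Use the coordinates $(a,\hat b)$ with $\hat b=b\sqrt{n/G_0}$. In these coordinates $|w|_*\le\sqrt{G^*}\,\|(a,\hat b)\|$, and $|\hat b^*|=O(\sqrt n)$. Put $\varphi=\sqrt{U/G_0}$, and fix a small constant $\varphi_0$.

Suppose first that $\varphi\ge\varphi_0$, so that $G^*=O(\mathrm{OPT})$. List the facets of $[-1,1]^{d+1}$, and the boxes $[-2,2]^d\times\{\pm2^j\}$ for $1\le2^j\le O(\sqrt n)$. If $|\hat b^*|\le1$, a multiple of $w^*$ by a factor in $[1,\sqrt d]$ lies on one of the facets. Otherwise a multiple by a factor in $[1,2]$ lies in one of the other boxes.

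Suppose now that $\varphi<\varphi_0$. By the triangle inequality, each $c_j$ has squared distance at most $(2\,\mathrm{OPT}+2U)/n_j$ from a centroid of the clustering of cost $U$. Since $G^*\le n_1D^2$, this distance is at most $2\varphi D$. Thus $c_1$ and $c_2$ are close to different centroids. Let $(a^0,\hat b^0)$ be the bisector of those two centroids, with $\|a^0\|=1$ and a suitable orientation. By (7),
$$\|a^0-a^*\|=O(\varphi),\qquad|\hat b^0-\hat b^*|=O(\varphi)\,(1+|\hat b^*|).$$
List one cube, of side $O(\varphi)$ and centered at $(a^0,\hat b^0)$, in which the coordinate of largest absolute value is held fixed. Multiplying $w^*$ by $1+O(\varphi)$ makes that coordinate agree and leaves the others within $O(\varphi)$. Finally, $G^*\varphi^2=O(\mathrm{OPT})$. $\square$

Each box will be searched on a grid of about $\varepsilon^{-d/2}$ points. We cannot afford to evaluate $h$ at them one by one. The next lemma computes a substitute at all of them at once.

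**Lemma 7** *Let $H$ be the sum of the absolute values of $n$ affine functions on $\mathbb R^d$. Let $L\ge2$ be a power of two, and let $\kappa=d(1+\log_2L)$. In $O(n+L^d\log L)$ time one can compute values $\tilde H(y)$, for all $y\in\{0,\dots,L-1\}^d$, such that*
$$H(y)\le\tilde H(y)\le2^{-d}\sum_{\xi\in\{\pm1\}^d}H(y+\kappa\xi).$$

**Proof:** Terms whose affine function has constant sign on $[0,L]^d$ are summed exactly. They satisfy both inequalities by convexity. Divide the other terms into $d$ classes, according to the coordinate with the largest absolute coefficient. It suffices to treat one class. Its terms are positive multiples of $|y_d-\langle s,y'\rangle-z|$, where $y=(y',y_d)$, $s\in[-1,1]^{d-1}$ and $|z|=O(L)$. We regard them as weighted hyperplanes.

Consider the tree of dyadic cubes of $[0,L]^{d-1}$, down to side $1$. A cube of side $l$ stores a table of weights. An entry is indexed by a slope in $(\mathbb Z/l)^{d-1}\cap[-1,1]^{d-1}$ and an integer height above the lowest corner of the cube.

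To insert a hyperplane into a table, distribute its weight among the at most $2^d$ surrounding entries by multilinear interpolation. This preserves the mean slope and the mean height. Above any point of the cube, it changes the height by at most $d$. Insert the input hyperplanes at the root. Then insert every entry of each table into the table of each child.

All heights remain $O(L)$. A table has $O(l^{d-1}L)$ entries, so each level takes $O(L^d)$ time. A leaf with lowest corner $y'$ holds a weighted histogram of heights above $y'$. Prefix sums give its weighted sum of distances to every integer $y_d$ in $O(L)$ time. These are the values $\tilde H(y)$.

Fix $y$ and one input hyperplane, and view the interpolation weights as probabilities. The term $|t|$ of this hyperplane has been replaced by $\mathbb E|t+\eta|$, where $\mathbb E\eta=0$ and $|\eta|\le\kappa$. By convexity,
$$|t|\le\mathbb E|t+\eta|\le\tfrac12(|t+\kappa|+|t-\kappa|).$$
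The right side averages the term over the two shifts of $y_d$. Averaging also over the shifts of the other coordinates can only increase it. $\square$

**An approximation algorithm for 2-clustering:**

1. Compute the boxes of Lemma 6. Let $L$ be the least power of two above $C\varepsilon^{-1/2}\log(2/\varepsilon)$, for a large constant $C$.
2. Identify each box affinely with $[0,L-1]^d$. Apply Lemma 7 to the restriction of $h$ to its affine hull, obtaining a value $\tilde h(w)$ at each grid point.
3. Among all grid points $w=(a,b)$ with $1/2\le\|a\|\le3\sqrt d$, select one that maximizes the score $(\tilde h(w)^2/n-nb^2)/\|a\|^2$.
4. Output the partition made by this hyperplane, or any 2-clustering if one side is empty.

**Theorem 4** *For fixed $d\ge2$ and $0<\varepsilon\le1$, the algorithm finds a 2-clustering whose cost for $\mathrm{Var}^1$ is at most $(1+\varepsilon)\mathrm{OPT}$. It is deterministic and runs in time*
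$$O\big((n+\varepsilon^{-d/2}\log^{d+1}(2/\varepsilon))\log n\big).$$

**Proof:** The running time follows from Lemmas 6 and 7. Let $\hat\xi\in\mathbb R^{d+1}$ be the displacement corresponding to a shift $\kappa\xi$. Let $r$ bound the $|\cdot|_*$-lengths of all these displacements and the diameters of all grid cells. We can take
$$r^2=O(\mathrm{OPT}\cdot\log^2L/L^2).$$
By the choice of $C$, this is an arbitrarily small constant times $\varepsilon\,\mathrm{OPT}$.

By Lemmas 5 and 6, some grid point considered in step 3 has $\Delta\le r$. Since $\tilde h\ge h$, its score is at least $G^*-4r^2$. The selected point $w$ therefore satisfies
$$\tilde h(w)^2/n\ge|w|_*^2-36d\,r^2 .$$
On the other hand, average over $\xi$. Lemma 7, Jensen's inequality and $\mathbb E\hat\xi=0$ give
$$\tilde h(w)^2/n\le\mathbb E\,h(w+\hat\xi)^2/n\le|w|_*^2+r^2-\mathbb E\,\Delta(w+\hat\xi)^2 .$$
So $\Delta(w+\hat\xi)=O(r)$ for some $\xi$, and $\Delta(w)=O(r)$ by Lemma 5. By (6), the output has cost at most $\mathrm{OPT}+O(r^2)\le(1+\varepsilon)\mathrm{OPT}$. $\square$

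Together with Theorem 1, this determines the exponent for every polynomial relation between $n$ and $\varepsilon$.

**Theorem 5** *Fix $d\ge2$ and $c>0$, and let $\chi=\min\{d,\max\{1,cd/2\}\}$. Consider $n$ distinct points of $\mathbb Z^d$ with $O(\log n)$-bit coordinates. A $(1+n^{-c})$-approximate 2-clustering for $\mathrm{Var}^1$ can be found in $n^\chi\log^{O(1)}n$ time. Under SETH, it cannot be found in $O(n^{\chi-\delta})$ time for any $\delta>0$.*

**Proof:** For the upper bound, use the faster of Theorem 4 and the exact $O(n^d)$ algorithm. If $\chi=1$, the lower bound is the time needed to write a label for each point.

Otherwise put $c'=\min\{c,2\}$, so that $\chi=c'd/2$ and $2/c'<d$. Take an instance of Theorem 1 with $n$ points, and repeat each point $t=\lceil n^{2/c'-1}\rceil$ times. This gives $n'=tn$ points and multiplies the optimum by $t$. Make the points distinct by moving each by at most $n'^{-4}$ on a polynomial grid, which changes every cost by $O(n'^{-3})$.

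The two cases of Theorem 1 are now separated by $\Omega(tB/n)$. The optimum is $O(tn)$ and $n'^{-c}\le n^{-2}$, so the approximation has additive error $O(t/n)$. It therefore decides whether $v\le v_0$. Scaling to integers does not affect this.

An algorithm with time $O(n'^{\chi-\delta})$ would take $O(n^{d-2\delta/c'})$ time. The construction takes $n^{2/c'}\log^{O(1)}n$ time. Both exponents are below $d$ by an amount independent of $q$ and $g$. Choosing $g$ as in Theorem 2 contradicts SETH. $\square$

## 4 Concluding remarks

Under SETH, we have determined the exponent of exact and approximate 2-clustering for the sum of squared errors in every fixed dimension $d\ge2$. The enumeration of separable partitions cannot be improved by a polynomial factor. Approximation is polynomially faster exactly when the allowed relative error is polynomially larger than $n^{-2}$.

Two gaps remain. For the all-pairs criterion, the conditional exponent of exact 2-clustering lies between $d$ and $d+1$. The negative square in (3) is the reason our construction uses only $d$ of the $d+1$ parameters of a separating sphere, and it may be possible to exploit it algorithmically. For $k\ge3$, Theorem 2 gives only the exponent $d$, and we do not claim that this is tight.
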